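# Is Deeper Better even when Shallow is Useless?

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth separation theorems say what deep networks can express. Malach and Shalev-Shwartz conjectured that training cannot reach the strongest separations: if shallow networks are no better than a coin toss on a distribution, then gradient-based algorithms fail on it at any depth.

We prove that with exact gradients, every depth separation is reached. Take any deep ReLU network $F$ and any bounded, balanced distribution. Embed the distribution affinely and add finitely many examples, of exponentially small total mass. Then a few steps of gradient descent turn a He-initialized fully connected network of the same depth into $F$, up to a positive factor and an arbitrarily small additive constant. All layers are trained together on the $\ell_2$-regularized hinge loss, with one fixed step size, equal to the inverse of the regularization parameter.

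In particular, seven steps learn a Cantor distribution on which all shallow networks have error exponentially close to $\frac12$. This refutes the conjecture without any complexity assumption. The proof rests on an identity that makes the randomness of the initialization cancel exactly.

## 1 Introduction

A network of depth $n$ can oscillate $2^n$ times, while a much shallower network needs an enormous width to do so [15]. Does gradient descent ever find such a function? Malach and Shalev-Shwartz [8] studied this question on fractal distributions. They proved that when shallow networks fail to approximate a Cantor distribution, the gradient of a randomly initialized deep network is exponentially small. They conjectured that weak approximation by shallow networks is necessary for gradient-based learning in general.

Any attempt to learn such a distribution meets an obstacle. Resolving $n$ levels of a fractal requires the layers to fit together with exponential accuracy. A random network of width $k$ has fluctuations of order $k^{-1/2}$ in every layer, and its gradients inherit them. So concentration alone cannot give the required accuracy at polynomial width.

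We show that gradient descent can remove these fluctuations exactly. Three steps split the random network into disjoint *wires*, each running from the input to the output with an unknown gain. Further steps braid the wires so that all gains become the same unknown number. One last step connects the wires as in the target network. A single distribution, fixed before the initialization is drawn, drives the whole process.

The result applies to every target network and preserves its depth. The added examples change the approximation error of every architecture by an exponentially small amount. Hence no condition on the errors of shallower networks that tolerates such a change can be necessary for the success of gradient descent.

The theorem has clear limits. It uses population gradients, exact arithmetic and additional input coordinates. The step size $\eta$ is exponentially large, the weight decay is $1/\eta$, and training stops after a prescribed number of steps. The algorithm does not depend on the weights of the target, but the added examples do. We prove nothing about noisy gradients or about training without weight decay, and a conjecture restricted to such algorithms is not addressed here.

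## 2 Related Work

The closest work is that of Malach, Yehudai, Shalev-Shwartz and Shamir [9]. They prove a form of the conjecture for uniform inputs in fixed dimension, polynomial step sizes and models with Lipschitz gradients. They also ask about extending it to ReLU networks in that setting. Our result shows that the unrestricted conjecture fails, even when the architecture and initialization are standard and all layers are treated alike.

Several works prove depth separations that an algorithm attains. Safran and Lee [14] separate two layers from three. Ren, Wang and Lee [12] separate logarithmic from constant depth. They use layerwise coordinate descent, and their lower bound assumes regular activations and bounded spectral norms. Daniely [5] learns deep hierarchical models by layerwise training. We do not prove new approximation lower bounds. Instead, we transfer existing ones to end-to-end training. The functions of Telgarsky [15], the fractals of [8], and the functions in Safran's hierarchy for consecutive depths [13] are all reached at their own depth.

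Abbe and Sandon [1] show that SGD can emulate any efficient learner on a specially built and initialized network. Medvedev et al. [10] use such networks to decode a circuit from the training distribution. They ask whether standard networks can do this from polynomially many samples, which our theorem does not settle. We share with them, and with dataset distillation [16], the idea of encoding a target in the data.

Weight decay $1/\eta$ is used in the first training step in [6] and [4]. We keep it throughout. Our analysis of the initial network uses the arc-cosine identities [3] and Gaussian conditioning [2, 17]. Rotating through mismatched components to remove the mismatch is known in circuit design as dynamic element matching [11]. Lemma 3 is a multiplicative version of that idea, carried out by backpropagation.

## 3 Preliminaries

A network of width $k$ and depth $L+1$ on $\mathbb R^d$ is given by
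$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+b_l)\quad(1\le l\le L),\qquad N_\theta(x)=\langle w,h_L\rangle+b,$$
where $\sigma$ is the ReLU. A neuron is *active* if its pre-activation is positive. We write $g_l$ for the derivative of $N_\theta(x)$ with respect to the pre-activation of layer $l$. It is computed by backpropagation with the usual convention $\sigma'(0)=0$.

As in [8], $\mathcal H_{k,t}$ is the class of networks of width $k$ and depth $t$. The classification error on a distribution $\mathcal D$ is $L_{\mathcal D}(N)$, and $L_{\mathcal D}(\mathcal H_{k,t})$ is its infimum over the class. A distribution is *balanced* if the labels $\pm1$ are equally likely.

In the *He initialization* $\theta_0$, biases are zero and weights are independent centered Gaussians of variance $2/\text{fan-in}$. Let $\mathcal L(\theta)=\mathbb E\max\{1-yN_\theta(x),0\}$. Gradient descent is the iteration
$$\theta_{i+1}=\theta_i-\eta\,\nabla\Big(\mathcal L+\frac\lambda2\|\cdot\|^2\Big)(\theta_i),\qquad \lambda=1/\eta. \tag{1}$$
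With this choice of $\lambda$ we have $\theta_{i+1}=-\eta\nabla\mathcal L(\theta_i)$.

## 4 Expressivity of Gradient Descent

We first state the main theorem, and then derive its consequences for depth separation.

**Theorem 1.** *Let $F:\mathbb R^n\to\mathbb R$ be a ReLU network with $L\ge2$ hidden layers, $S-L$ hidden neurons in total, and parameters bounded by $B\ge1$. Let $\mathcal D$ be a balanced distribution on $[-B,B]^n\times\{\pm1\}$, and let $p,\gamma,\delta\in(0,1)$. Take*
$$k\ge\mathrm{poly}(S,1/\delta),\qquad \log\eta\ge\mathrm{poly}\big(k,n,\log\tfrac{B}{p\gamma}\big),\qquad T=5+\lceil\log_LS\rceil .$$
*Then there are an injective affine map $\iota:\mathbb R^n\to\mathbb R^d$, with $d=n+\mathrm{poly}(S)$, and a distribution*
$$\mathcal D'=(1-p')\,\iota(\mathcal D)+p'\mathcal Q,\qquad p'\le p,\quad|\mathrm{supp}\,\mathcal Q|\le\mathrm{poly}(S),$$
*with the following property. Run (1) on $\mathcal D'$ from the He initialization of width $k$ and depth $L+1$. With probability at least $1-\delta$, there are $K>0$ and $\gamma'\in[0,\gamma]$ such that*
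$$N_{\theta_T}(\iota(z))=K\,\big(F(z)-\gamma'\big)\qquad\text{for all }z\in\mathbb R^n .$$

Neither the width nor the number of steps depends on $p$ or $\gamma$. Section 5 gives the main argument, and the appendix completes the proof.

### 4.1 Depth Separation

The theorem makes a distribution learnable while leaving its approximation properties almost unchanged.

**Corollary 1.** *In Theorem 1, suppose that $yF(z)>\gamma$ on the support of $\mathcal D$. Then $L_{\mathcal D'}(N_{\theta_T})\le p$ with probability at least $1-\delta$, while for all $k',t'$,*
$$|L_{\mathcal D'}(\mathcal H_{k',t'})-L_{\mathcal D}(\mathcal H_{k',t'})|\le p .$$

**Proof.** The trained network is correct on all of $\iota(\mathcal D)$. The map $\iota$ and its affine left inverse can be absorbed into a first layer, so $\mathcal D$ and $\iota(\mathcal D)$ have the same approximation errors. Finally, $\mathcal D'$ is within $p$ of $\iota(\mathcal D)$ in total variation. ∎

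### 4.2 Approximation Curve

The approximation curve of [8] describes how a fractal distribution divides its weight between coarse and fine levels. Corollary 1 places no condition on this curve. We spell out the extreme case.

Let $C_n$ be the $n$-th level of the middle-thirds Cantor set. In the *fine* Cantor distribution $\mathcal D_n$, negative examples are uniform on $C_{n-1}\setminus C_n$. Positive examples are uniform on the points of $C_n$ at distance at least $3^{-n}/4$ from its boundary. The approximation curve stays at $\frac12$ until the last level.

**Corollary 2.** *For every $n\ge3$ there are $k=\mathrm{poly}(n)$ and a distribution $\mathcal D'$ such that:*

1. *$L_{\mathcal D'}(\mathcal H_{k,n+1})=0$.*
2. *$L_{\mathcal D'}(\mathcal H_{k',t'})\ge\frac12-3\cdot2^{-n}(k'+1)^{t'-1}$ for all $k',t'$.*
3. *With probability at least $1-1/n$, seven steps of (1) on a network of width $k$ and depth $n+1$ reach error at most $2^{-n}$.*

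**Proof.** Put $z_0=2x-1$, $z_j=3|z_{j-1}|-2$ and $F=|z_{n-1}|-\frac25$. This network has $n$ hidden layers of two neurons, and $yF\ge\frac1{15}$ on the support of $\mathcal D_n$. Apply Theorem 1 with $S=3n$, $\gamma=\frac1{20}$, $p=2^{-n}$ and $\delta=1/n$. This gives item 3.

On a line, a network in $\mathcal H_{k',t'}$ has at most $q=(k'+1)^{t'-1}$ affine pieces. So its sign is constant on all but $2q$ of the $2^{n-1}$ intervals of $C_{n-1}$. Each interval has the same mass and balanced labels. The error on $\mathcal D_n$ is therefore at least $\frac12-2^{1-n}q$, and Corollary 1 gives item 2.

In the construction of Appendix B, the atoms of $\mathcal Q$ are distinct, and one coordinate is zero on them and a positive constant on $\iota(\mathbb R)$. Perturb this coordinate slightly to get a linear form that also separates the atoms from each other. Adding to $F$ one hat function of this form for each atom gives item 1, for a large enough polynomial $k$. ∎

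For $k'=k$ and $t'\le cn/\log n$, with a small constant $c$, the bound in item 2 is $\frac12-2^{-\Omega(n)}$. So $\mathcal D'$ satisfies the hypotheses of Conjecture 1 in [8] and violates its conclusion.

## 5 Optimization Analysis

We first analyze training as if we could choose the examples separately for each step. Section 5.4 explains how one distribution serves all steps.

### 5.1 Steps on Linear Regions

Define a signed measure by $\mu(A)=\eta\,\mathbb E[y\mathbf 1_{x\in A}]$. As long as $|N_{\theta_i}|<1$ on its support, (1) reads
$$\theta_{i+1}=\int\nabla_\theta N_{\theta_i}(x)\,d\mu(x).$$

Consider a set on which the activation pattern is fixed. There $h_l=J_lx+o_l$ is affine and $g_l$ is constant. Let $c=\int d\mu$ and $v=\int x\,d\mu$ be the *moments* of $\mu$ on this set. Its contribution to $\theta_{i+1}$ is
$$W_l:\ g_l\,(J_{l-1}v+c\,o_{l-1})^\top,\qquad b_l:\ c\,g_l,\qquad w:\ J_Lv+c\,o_L,\qquad b:\ c. \tag{2}$$
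A *probe* $R$ is a point together with prescribed moments $(c_R,v_R)$, realized by examples very close to that point.

By (2), the first pre-activation of the new network is $\sum_Ru_R(x)\,g_1^R$, where
$$u_R(x)=\langle v_R,x\rangle+c_R .$$
We call $u_R$ a *port*. From the second step on, each probe gets a private input coordinate $e_R$, and we take
$$v_R=(\text{a chosen direction})+e_R/\kappa$$
for a small $\kappa>0$. The current network has zero weights on $e_R$, so the added term affects only the first layer of the next network. Through the private coordinates, we can then set the ports to any values and move them in any direction.

### 5.2 Wires

We call a network *wired* if its hidden biases vanish and it has the following structure. There is a set $I$ of *wires*, partitioned into *bundles*. For each wire $a$ and layer $l$ there are nonnegative vectors $p_{l,a},q_{l,a}$ with the same nonempty support $T_{l,a}$. Within a layer, these supports are disjoint. The weights satisfy
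$$W_l=\sum_{a\in I}(p_{l,a}-n_{l,a})\,q_{l-1,a}^\top\quad(l\ge2),\qquad w=\omega\sum_{a\in I}q_{L,a},$$
where $\omega=\pm1$, and $n_{l,a}\ge0$ is supported on the other wires in the bundle of $a$. Finally, for every $u\in\mathbb R^I$, a known linear choice of the ports makes the first pre-activation equal to $\sum_au_ap_{1,a}$.

The *gain* of wire $a$ is
$$P_a=\prod_{l=1}^L\langle p_{l,a},q_{l,a}\rangle>0 .$$
The vectors and gains depend on the initialization, and the probes may not depend on them.

**Lemma 1.** *Let $k\ge\mathrm{poly}(m,L,1/\delta)$. There are probes for the first three steps such that, with probability at least $1-\delta$, the network $\theta_3$ is wired, with $m$ wires, singleton bundles and $\omega=1$.*

The proof is in Appendix A. The first step creates one strong chain of neurons, which carries the magnitude of the input through the network. It also creates $m$ weak groups, which switch at different magnitudes. The second step silences the strong chain and connects each weak group to itself across layers. Now $m$ inputs have disjoint sets of active neurons, and their gradients are the wires.

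### 5.3 Cancelling the Initialization

One step on a wired network writes a matrix of our choice into all layers at once. Define
$$\hat q_{l,a}=p_{l,a}\prod_{j<l}\langle p_{j,a},q_{j,a}\rangle,\qquad \hat p_{l,a}=q_{l,a}\prod_{j>l}\langle p_{j,a},q_{j,a}\rangle .$$
These are the forward and backward signals on wire $a$. The key identity is that their inner product does not depend on the layer:
$$\langle\hat p_{l,a},\hat q_{l,a}\rangle=P_a\qquad\text{for all }l. \tag{3}$$

**Lemma 2.** *Let $\theta_i$ be wired. Let $M\in\mathbb R^{I\times I}$ satisfy $M_{ab}=0$ whenever $a\ne b$ lie in the same bundle. There are probes for which $\theta_{i+1}$ has zero hidden biases and*
$$W_l=\sum_{a,b}M_{ab}\,\hat p_{l,a}\hat q_{l-1,b}^\top\quad(l\ge2),\qquad w=\omega\sum_bM_{bb}\,\hat q_{L,b}.$$
*For every $u$, a known linear choice of its ports gives the first pre-activation $\sum_au_a\hat p_{1,a}$.*

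**Proof.** Use one probe for each set $A$ consisting of one wire, or of two wires from different bundles. Place it at $u_a=s$ for $a\in A$ and $u_a=-s$ otherwise, where $s>0$ is a small scale fixed in Appendix B.

For $a\in A$, the vector $n_{l,a}$ is supported on wires outside $A$. So by induction, the active set in layer $l$ is $\bigcup_{a\in A}T_{l,a}$, and near the probe
$$h_l=\sum_{a\in A}u_a\hat q_{l,a},\qquad g_l=\omega\sum_{a\in A}\hat p_{l,a}.$$

Take $c=0$ and the direction that changes $u$ by $\omega\nu^A$, where $\nu^A$ is supported on $A$. By (2), the probe contributes $\sum_{a,b\in A}\nu_b^A\hat p_{l,a}\hat q_{l-1,b}^\top$ to $W_l$, and $\omega\sum_b\nu_b^A\hat q_{L,b}$ to $w$. Choose
$$\nu^{\{a,b\}}_b=M_{ab},\qquad \nu^{\{b\}}_b=M_{bb}-\sum_{a\ne b}M_{ab}.$$
Summing over the probes gives the stated weights. For the last claim, set the port of $\{a\}$ to $\omega u_a$ and the ports of all pairs to zero. ∎

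By (3), all the randomness has collapsed into one number for each wire. We now make these numbers equal.

**Lemma 3.** *Suppose that a wired network has $L^e$ wires and singleton bundles. After $e$ steps with suitable probes, the network is wired, has $L^{e-1}$ bundles, and all its gains are equal.*

**Proof.** Index the wires by $\mathbb Z_L^e$, with unit vectors $\mathbf e_1,\dots,\mathbf e_e$. In round $i$, apply Lemma 2 with
$$M_{ab}=\mathbf 1[a=b+\mathbf e_i]-\mathbf 1[a=b].$$
The result is wired. Its bundles are the lines in direction $\mathbf e_i$, its sign is $-\omega$, and
$$p^{\rm new}_{l,a}=\hat p_{l,\,a+(l-1)\mathbf e_i},\qquad q^{\rm new}_{l,a}=\hat q_{l,\,a+(l-1)\mathbf e_i},\qquad n^{\rm new}_{l,a}=p^{\rm new}_{l,\,a-\mathbf e_i}.$$
The wires $b$ and $b+\mathbf e_{i+1}$ lie in different bundles, so Lemma 2 applies again in the next round.

Each new wire visits every old wire on its line exactly once. By (3),
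$$P_a^{\rm new}=\prod_{j\in\mathbb Z_L}P_{a+j\mathbf e_i}.$$
So after round $i$, the gain does not depend on the first $i$ coordinates of $a$. ∎

**The last step.** Take $e=1+\lceil\log_LS\rceil$ and $m=L^e\le L^2S$. After Lemmas 1 and 3, there are at least $S$ bundles, and all wires have a common gain $P$.

Add a constant neuron to every hidden layer of $F$ to absorb the biases after the first layer. Assign the resulting $S$ neurons to wires in distinct bundles. Let $M_{ab}$ be the weight of $F$ from neuron $b$ to neuron $a$. For $b$ in the last hidden layer, let $M_{bb}$ be $\omega$ times its output weight. Set all other entries to zero, and apply Lemma 2.

Let $u(z)$ list the first-layer pre-activations of $F$ at $z$, with zeros on all other wires. Feed $u(z)$ to the new network. The vectors $\hat p_{l,a}$ are nonnegative with disjoint supports, so the ReLU acts on their coefficients. By (3) and induction,
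$$h_l=P^{l-1}\sum_{a\text{ in layer }l\text{ of }F}F_a(z)\,\hat p_{l,a},$$
where $F_a(z)$ is the activation of neuron $a$ in $F$. The diagonal entries of $M$ play no role here, since their wires are silent before layer $L$. Hence
$$\langle w,h_L\rangle=P^LF(z). \tag{4}$$
The total number of steps is $3+e+1=T$.

### 5.4 One Distribution for All Steps

It remains to ensure that each probe acts only at its own step. By (2), examples that share a linear region and have zero total moments contribute nothing. This is the cancellation behind the hardness theorem of [8], and we use it to hide the later probes during the first two steps. From then on, the private coordinates switch off all neurons on examples that are not in use. The distribution $\mathcal D$ is hidden in the same way. Appendix B gives the details.

## A Proof of Lemma 1

Reserve $m+2$ *base* coordinates, with unit vectors $f,f_0,\dots,f_m$. Put
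$$x_a=(f+f_a)/\sqrt2\quad(0\le a\le m),\qquad \bar x=\sqrt2\,(f-2f_0).$$
Then $\langle x_0,\bar x\rangle=-1$, and $\langle x_a,\bar x\rangle=1$ for $a\ge1$. Write $h_l^a,g_l^a$ for the forward and backward vectors of $\theta_0$ at $x_a$, and $\circ$ for the entrywise product.

The next lemma, proved in Appendix C, contains everything we need about the initialization. As in [7, 8], we use that a fixed point is unlikely to lie very close to a kink of a random network.

**Lemma 4.** *Let $k\ge\mathrm{poly}(m,L,1/\delta)$. There is $\Gamma=2^{\mathrm{poly}(k,d)}\ge kd$ such that, with probability at least $1-\delta$, the following hold in every layer $l$.*

1. *All weights are at most $\Gamma$ in absolute value. At $x_0,\dots,x_m,\bar x$, all pre-activations, and all entries of $g_l$ on active neurons, have absolute value in $[1/\Gamma,\Gamma]$.*
2. *For every $a\ge1$, some neuron is active at $x_a$ and at no other $x_b$, and has a positive entry in $g_l^a$.*
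3. *For every $a\ge0$ and both signs, $\pm\langle g_l^a,\ h_l^0\circ\mathbf 1[\pm g_l^0>0]\rangle\ge1/\Gamma$.*

We work on this event. Write $X\lesssim Y$ for $X\le\Gamma^{O(L)}Y$, and $X\asymp Y$ when both are positive and $X\lesssim Y\lesssim X$. Let $\varepsilon=\Gamma^{-CL^2}$ for a large absolute constant $C$, and let $0<s\le\varepsilon$. Set $\alpha_0=8\Gamma^2$, $\beta_0=s$ and $r_0=s/(16\alpha_0)$. For $1\le a\le m$ and $1\le j\le m+1$, set
$$\alpha_a=\varepsilon^{2m+2a},\qquad \tau_a=s\,\varepsilon^{2(a-m)-1},\qquad \beta_a=\alpha_a\tau_a,\qquad A_j=s\,\varepsilon^{2(j-m)-2}.$$
Thus $A_j\ge\tau_a/\varepsilon$ when $j\le a$, and $A_j\le\varepsilon\tau_a$ when $j>a$.

**Step 1.** For $0\le a\le m$, place a probe at $r_0x_a$ with moments $(-\beta_a,\ \alpha_ax_a)$. The initial biases vanish, so $o_l=0$ in (2). The pre-activation of layer $l$ in $\theta_1$ is therefore
$$\sum_az_{l,a}\,g_l^a,\qquad z_{l,a}=\alpha_a\langle h_{l-1}^a,h_{l-1}\rangle-\beta_a, \tag{5}$$
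and $w=\sum_a\alpha_ah_L^a$. This network reads only the base coordinates.

The *type* of a neuron is the least $a$ such that it is active at $x_a$ in $\theta_0$. Neurons without a type now have zero incoming and outgoing weights and zero bias. Let $T^\pm_{l,a}$ be the neurons of type $a$ with $\pm g_l^a>0$. Put $H_1=T^-_{1,0}$, and $H_l=T^+_{l,0}$ for $l\ge2$. By Lemma 4(3), each $H_l$ meets the support of every $h_l^a$.

For $j\le m$, say that $A_j\bar x$ is in *mode $j$*. Say that $r_0x_0,\dots,r_0x_m,r_0\bar x$ are in *mode $m+1$*. We claim that in mode $j$, the active set of $\theta_1$ in layer $l$ is
$$H_l\ \cup\bigcup_{1\le a<j}T^-_{l,a}\ \cup\ \bigcup_{a\ge j}T^+_{l,a}. \tag{6}$$

We prove by induction on $l$ that:

- $|z_{l,0}|\ge s/2$ and $|z_{l,0}|\asymp A_j$, with $z_{l,0}$ negative exactly when $l=1$;
- for $a\ge1$, $|z_{l,a}|\asymp\alpha_a\max\{A_j,\tau_a\}$, with $z_{l,a}$ positive exactly when $a\ge j$.

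For $l=1$, this follows from (5) and the inner products of the input with the $x_a$.

Suppose it holds for $l$. Then $|z_{l,a+1}|\lesssim\varepsilon^2|z_{l,a}|$ for all $a\ge0$. On a neuron of type $a$, the terms of (5) before $a$ vanish, and the later ones sum to less than half of term $a$ in absolute value. This gives (6) for layer $l$.

It follows that $\langle h_l^a,h_l\rangle\asymp A_j$ for every $a$, and that $\langle h_l^0,h_l\rangle\ge|z_{l,0}|/(2\Gamma^2)$. Hence $z_{l+1,0}\ge4|z_{l,0}|-s\ge|z_{l,0}|$. The statement for $a\ge1$ follows from the gap between $A_j$ and $\tau_a$. Each layer costs a factor $\Gamma^{O(1)}$, which completes the induction.

We also need the derivatives of $\theta_1$ in mode $j$. On active neurons, its backward vector is
$$g_l^{(j)}=\sum_a\alpha_a\zeta_{l,a}h_l^a,\qquad \zeta_{L,a}=1,\qquad \zeta_{l,a}=\langle g_{l+1}^a,g_{l+1}^{(j)}\rangle .$$
Induct downwards on $l$. Up to entries $\lesssim\alpha_1$, the vector $g_{l+1}^{(j)}$ equals $\alpha_0\zeta_{l+1,0}\,h_{l+1}^0\circ\mathbf 1_{H_{l+1}}$. So Lemma 4(3) gives $\zeta_{l,a}\asymp1$, and
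$$g_l^{(j)}\asymp\alpha_a\quad\text{on every active neuron of type }a. \tag{7}$$

Let $\dot h_l^{(j)}$ be the derivative of $h_l$ in direction $\bar x$. We have $\dot z_{1,0}=-\alpha_0$ and $\dot z_{1,a}=\alpha_a$ for $a\ge1$. Differentiating (5) and inducting upwards, $\dot h_l^{(j)}$ is $\asymp1$ on $H_l$ and $\lesssim\alpha_1$ in absolute value elsewhere. Therefore $\dot z_{l+1,a}\asymp\alpha_a$, and
$$\dot h_l^{(j)}\asymp\alpha_a\quad\text{on }T^+_{l,a}\text{ for }a\ge j. \tag{8}$$

**Step 2.** Put $s'=s\alpha_m^4$. For $j\le m$, place a probe at $A_j\bar x$, with direction $\bar x/\alpha_j^2$ and $c_j=-\varepsilon s'/\alpha_j$.

A fixed measure has the same total moments at every step. We therefore give the region of mode $m+1$ the remaining moments: the total of Step 1, minus the moments of these $m$ probes. Its zeroth moment is at most $-s/2$.

Call the neurons of $T_{l,a}:=T^+_{l,a}$, for $a\ge1$, *live*. These sets are nonempty by Lemma 4(2). No live neuron is active in mode $m+1$, so that region contributes nothing to their weights or biases. The terms $c_jg_l^{(j)}o_{l-1}^\top$ in (2) have entries $\lesssim s^2\le\varepsilon^2$. By (6), (7) and (8), the network $\theta_2$ has these properties:

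- Weights from $T_{l-1,a}$ to $T_{l,a}$ are $\asymp1$.
- Other weights between live neurons are $\lesssim\varepsilon^2$ in absolute value.
- Biases of live neurons are negative, of size $\asymp\varepsilon s'$.
- Output weights on $T_{L,a}$ are $\asymp1/\alpha_a$.

Any other neuron is either active in mode $m+1$ or active in no mode. In the second case, all its parameters in $\theta_2$ vanish. In the first case, its bias is negative of size $\gtrsim s\alpha_m$, by (7), and its incoming weights from live neurons are $\lesssim\alpha_m^{-2}$ in absolute value.

**Step 3.** Take a point whose base part is in one of the modes. Say that it has *setting $j\in[m]$* if its ports in $\theta_2$ are $u_j=s'/\alpha_j$ and $u_i=-s'/\alpha_i$ for $i\ne j$. In *setting $0$*, every port is $u_i=-s'/\alpha_i$. We claim that the active set in layer $l$ is $T_{l,j}$ in setting $j$, and is empty in setting $0$.

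Consider the first layer. By (7), the live pre-activations have size $\asymp s'$ and the claimed signs. The coefficient of $g_1^{(m+1)}$ is $\sum_az_{1,a}-\sum_iu_i\le-s/4$. On neurons active in mode $m+1$, this contributes a negative term of size $\gtrsim s\alpha_m$. The ports contribute $\lesssim s\alpha_m^3$, so these neurons are inactive.

In later layers, the activity on $T_{l,j}$ stays within a factor $\Gamma^{O(L^2)}$ of $s'$, which exceeds the bias. Other live neurons receive at most $\Gamma^{O(L^2)}\varepsilon^2s'$, which is smaller than their bias. Non-live neurons receive at most $\Gamma^{O(L^2)}s\alpha_m^2$, which is again smaller than their bias whenever their parameters are nonzero. In setting $0$, nothing is active because all biases are nonpositive. This proves the claim.

Now place one probe in each setting $j\in[m]$, with $c=0$ and the direction that increases $u_j$ by $1/\alpha_j$. Let $p_{l,j}$ be its backward vector, and let $q_{l,j}$ be the derivative of $h_l$ in that direction. All weights along the sets $T_{l,j}$ are positive. So both vectors are positive on $T_{l,j}$ and zero elsewhere. By (2), $\theta_3$ has zero hidden biases and
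$$W_l=\sum_jp_{l,j}q_{l-1,j}^\top\quad(l\ge2),\qquad w=\sum_jq_{L,j}.$$
Its first pre-activation is $\sum_ju_jp_{1,j}$, where the $u_j$ are its own ports. So it is wired. ∎

## B Proof of Theorem 1

We build one distribution that realizes all the probes of Appendix A and Section 5.3. We work on the event of Lemma 4. Every choice below uses only bounds that hold throughout this event.

**Magnitudes.** Call a positive number *moderate* if the absolute value of its logarithm is at most $\mathrm{poly}(k,n,\log\frac B{p\gamma})$. By Appendix A, the nonzero entries of $p_{l,a},q_{l,a}$ in $\theta_3$ are moderate, with bounds independent of $s$ and $\kappa$. Each later step multiplies the bound on their logarithms by $O(L)$. Since $O(L)^T=\mathrm{poly}(S)$, they remain moderate, and so does $P$.

**Positions.** Call a point *idle*:

- for $\theta_0$, if its base part is a positive multiple of $\bar x$;
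- for $\theta_1$, if its base part is in mode $m+1$;
- for $\theta_2$, if it has setting $0$;
- for a wired network, if $u_a=-s$ for all $a$.

In the last two cases no hidden neuron is active.

For each probe $R$, choose a point $x_R$ that is in the required position at its own step and idle at all other steps. The base part is already specified for Steps 1 and 2, and we take $r_0\bar x$ for later steps. The private coordinates are then determined in order of time, because each port involves only base coordinates, earlier private coordinates and its own coordinate. Similarly, choose a point $x_*$ that is idle at every step and at which all ports of $\theta_T$ vanish.

Every private coordinate is at most $\kappa s$ times a moderate number, and every base part has norm at least $r_0$. So by Lemma 4(1), a moderate $\kappa$, independent of $s$, ensures that the private coordinates do not alter the activation patterns of $\theta_0$.

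At the chosen points, the outputs of $\theta_0,\dots,\theta_{T-1}$ are at most $s$ times a moderate number. Fix a moderate $s$ that makes them smaller than $\frac12$ in absolute value.

All strict inequalities used to determine activation patterns have moderate margins. A pre-activation that vanishes at one of our points vanishes in a neighborhood, because the neuron has zero bias and no active input of nonzero weight. So there is a moderate $r$ such that, on each ball of radius $r$ around our points, all patterns are constant and all outputs lie in $(-1,1)$.

**The measure.** Any moments $(c,v)$ can be realized in such a ball, with center $x$. Put $v'=v-cx$. Place weight $c$ at $x$ and, if $v'\ne0$, weights $\pm\|v'\|/(2r)$ at $x\pm rv'/\|v'\|$.

Let $\mu_0$ consist of these atoms for every probe, together with atoms around $x_*$ that cancel the total moments of the probes of Steps $2,\dots,T$. We check by induction that $\mu_0$ produces the prescribed networks.

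- At Step 1, its own probes have the prescribed moments. All other atoms lie in the region of $\bar x$ and have zero total moments.
- At Step 2, its own probes have the prescribed moments. All other atoms lie in the region of mode $m+1$ and carry exactly the remaining moments specified in Appendix A.
- At every later step, atoms not belonging to that step activate no hidden neuron. They affect only the output bias.

In particular, after the first step, no network has weights on a private coordinate before the probe that owns it is used. The output bias always equals the total zeroth moment, $-\sum_a\beta_a\in[-2s,0]$.

**Embedding $\mathcal D$.** Reserve $n+1$ further coordinates. Define $\iota(z)$ by starting at $x_*$ and writing $\xi\,(1,z)$ in these coordinates. Then shift the private coordinates of the last step so that its ports encode $\xi u(z)$, in the sense of Lemma 2. This map is affine and injective. Choose a moderate $\xi>0$ such that $\|\iota(z)-x_*\|\le pr/8$ on $[-B,B]^n$.

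Multiply the moments of the last step by a factor $\Lambda$, and adjust the atoms around $x_*$ accordingly. This changes neither $\theta_1,\dots,\theta_{T-1}$ nor the choice of $x_*$, $r$ and $\iota$. It multiplies every weight of $\theta_T$ by $\Lambda$. By (4),
$$N_{\theta_T}(\iota(z))=K\,F(z)-\sum_a\beta_a,\qquad K=\Lambda^{L+1}\xi P^L .$$
A moderate $\Lambda$ makes $\gamma'=\sum_a\beta_a/K$ at most $\gamma$.

Finally, turn each atom of $\mu_0$ of weight $c$ into an example with label $\operatorname{sign}c$ and probability $|c|/\eta$. For $\eta\ge2\|\mu_0\|/p$, these have total probability at most $p/2$.

Give the remaining probability to $\iota(\mathcal D)$ and to two more atoms, with opposite labels and equal mass, at distance $r/2$ on either side of $x_*$. Since $\mathcal D$ is balanced, $\mathbb E[y]=0$ and $\|\mathbb E[y\,\iota(z)]\|\le pr/8$. So the two atoms can cancel this first moment with total mass at most $p/4$.

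This last part of the distribution has zero moments and lies in a single linear region at every step. It therefore contributes no gradient. The resulting distribution $\mathcal D'$ has $p'\le p$ and produces the iterates $\theta_1,\dots,\theta_T$ above. There are $O(Tm^2)$ probes, which gives the bounds on $d$ and $|\mathrm{supp}\,\mathcal Q|$. ∎

## C Proof of Lemma 4

Define $\psi(\rho)=1-\arccos(\rho)/\pi$ and $\phi(\rho)=\rho\psi(\rho)+\sqrt{1-\rho^2}/\pi$. For standard Gaussians $U,U'$ of correlation $\rho$, the identities of [3] state that
$$2\,\mathbb P(U>0,\,U'>0)=\psi(\rho),\qquad 2\,\mathbb E[\sigma(U)\sigma(U')]=\phi(\rho).$$
We have $\phi'=\psi\in[0,1]$, and $\psi$ is $\frac12$-Hölder.

Put $\rho_1=\frac12$, $\rho_{l+1}=\phi(\rho_l)$ and $\chi_l=\prod_{l<j\le L}\psi(\rho_j)$. If $\rho_l=\cos\vartheta$, then
$$\rho_{l+1}-\rho_l=(\sin\vartheta-\vartheta\cos\vartheta)/\pi=\Theta\big((1-\rho_l)^{3/2}\big),$$
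and $1-\rho_{l+1}\ge(1-\rho_l)/2$. So $(1-\rho_l)^{-1/2}$ increases by $\Theta(1)$ in each layer. Hence $1-\rho_l=\Theta(l^{-2})$ and $\chi_l\ge L^{-O(1)}$.

Let $U_l^a$ be $\sqrt{d/2}$ times the pre-activation at $x_a$. Let $I_l^a=\mathbf 1[U_l^a>0]$ and $G_l^a=\sqrt{k/2}\;\partial N/\partial h_l$. Then $g_l^a=\sqrt{2/k}\;I_l^a\circ G_l^a$.

Call a quantity *small* if it is at most $\mathrm{poly}(m,L,1/\delta)\,k^{-c}$ for an absolute constant $c>0$. The concentration estimates below follow from Markov's or Chebyshev's inequality and a union bound over polynomially many events.

**Forward pass.** Given the previous layers, the $k$ rows of $(U_l^0,\dots,U_l^m)$ are independent centered Gaussian vectors. For $l\ge2$, their covariance has entries $\frac2k\langle\sigma(U_{l-1}^a),\sigma(U_{l-1}^b)\rangle$. Each layer adds a small sampling error. Since $\phi$ is $1$-Lipschitz, these errors only add up. So up to small errors, the variances are $1$ and the correlations are $\rho_l$. Consequently $\frac2k\langle I_l^a,I_l^b\rangle$ is within a small error of $\psi(\rho_l)$ for $a\ne b$, and of $1$ for $a=b$.

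**Backward pass.** Let $\Pi_l$ be the orthogonal projection onto the span of $h_l^0,\dots,h_l^m$. Let $W'_{l+1}$ be an independent copy of $W_{l+1}$, and put
$$\tilde W_{l+1}=W_{l+1}(1-\Pi_l)+W'_{l+1}\Pi_l,\qquad \tilde G_l^a=\tilde W_{l+1}^\top(I_{l+1}^a\circ G_{l+1}^a),\qquad \tilde G_L^a=G_L^a .$$
The forward passes use $W_{l+1}$ only through $W_{l+1}\Pi_l$. So the matrices $\tilde W_l$ are independent He matrices, and are independent of the forward passes.

The vector $G_{l+1}^a$ is determined by the forward passes, $w$, and the $\tilde W_j$ with $j\ge l+2$. Given these, the rows of $(\tilde G_l^a)_a$ are independent centered Gaussians, with covariance
$$\Sigma_l^{ab}=\tfrac2k\langle I_{l+1}^a\circ G_{l+1}^a,\ I_{l+1}^b\circ G_{l+1}^b\rangle .$$

We claim that $\mathbb E\|G_l^a-\tilde G_l^a\|^2=O(m)$. Let $v$ be a unit vector determined by the first $l$ layers. Then $\langle v,G_l^a\rangle$ is obtained by passing $v$ through the later weight matrices and activation masks, and pairing the result with $\sqrt{k/2}\,w$. By the sign symmetry of each row, no layer increases the expected squared norm. So $\mathbb E\langle v,G_l^a\rangle^2\le1$.

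This gives $\mathbb E\|\Pi_lG_l^a\|^2\le m+1$ and $\mathbb E\|G_l^a\|^2\le k$ in every layer. The latter implies $\mathbb E\|\Pi_l\tilde G_l^a\|^2\le2(m+1)$. Since $G_l^a-\tilde G_l^a$ lies in the range of $\Pi_l$, the claim follows.

We may therefore replace $G$ by $\tilde G$ in $\Sigma_l$ at a small cost. Up to small errors, $\Sigma_l^{aa}=\Sigma_{l+1}^{aa}$, and $\Sigma_l^{ab}=\psi(\rho_{l+1})\Sigma_{l+1}^{ab}$ for $a\ne b$. Start from $\Sigma_L^{ab}=1$. The errors again add up, so the variances are close to $1$ and the covariances are close to $\chi_l$.

**Items 2 and 3.** Write the rows of $U_l$ and $\tilde G_l$ as square roots of their conditional covariances applied to independent standard Gaussians. For positive semidefinite matrices, $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$. So the rows of $(U_l,G_l)$ can be coupled, with small average squared distance, to $k$ independent copies of a pair $(U,G)$. Here $U$ and $G$ are independent centered Gaussian vectors with unit variances, and with common correlations $\rho_l$ and $\chi_l$ respectively.

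The event that only $U^a$ is positive has the form $Z_a>\tau>\max_{b\ne a}Z_b$. Here the $Z_b$ are independent standard Gaussians, and $\tau$ is an independent centered Gaussian of variance $\rho_l/(1-\rho_l)\in[1,O(L^2)]$. The density of $\tau$ is at least $\Omega(1/L)$ times the standard density. By exchangeability, the event has probability $\Omega(1/(Lm^2))$.

The same bound holds if we also require $G^a>0$, and require all inequalities to hold with a sufficiently small inverse-polynomial margin. Only a small fraction of the rows move by more than this margin under the coupling. This proves item 2.

Similarly, the coupling changes the sign of a coordinate on only a small fraction of the rows. By Hölder's inequality, $\frac1k\langle I_l^a\circ G_l^a,\ \sigma(U_l^0)\circ\mathbf 1[G_l^0>0]\rangle$ is within a small error of
$$\mathbb E\big[\mathbf 1[U^a>0]\,\sigma(U^0)\big]\cdot\mathbb E\big[G^a\,\mathbf 1[G^0>0]\big]\ \ge\ \frac{\chi_l}{4\pi}.$$
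This proves item 3 with the plus sign. The minus sign follows from the symmetry $w\mapsto-w$.

**Item 1.** The upper bounds follow from Gaussian tails. With high probability, every layer has an active neuron at each of the $m+2$ points. Fix one of the at most $2^{kL}$ activation patterns with this property.

For this pattern, each quantity in item 1 is a homogeneous multilinear polynomial of degree at most $L+1$ in the standardized weights. It has a coefficient of size at least $(kd)^{-O(L)}$. Expose the variables of the corresponding monomial one at a time, using $\mathbb P(|\alpha Z+\beta|\le t|\alpha|)\le t$ for a standard Gaussian $Z$ and $\alpha\neq0$. The polynomial is then smaller than $t^{L+1}(kd)^{-O(L)}$ in absolute value with probability at most $(L+1)t$. Taking $t=2^{-\mathrm{poly}(k)}$ and a union bound over patterns, points and neurons completes the proof. ∎
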